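# DUALITY IN VECTOR OPTIMIZATION WITHOUT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

## Vector Partially Quasiconcave Programming in Linear and Banach Spaces

The partially strong $T_2$-duality principle of Tran Quoc Chien [1] is extended, after a necessary correction of the dual, from $R^n$ to every convex set of every real linear space. The objectives need only be lower semicontinuous along segments, and the multipliers are linear functionals. Further, for closed convex (more generally, ideally convex) sets of a Banach space, it is determined exactly when continuous multipliers suffice. In particular, the duality gap vanishes for all continuous partially quasiconcave programs on such a set if and only if the set is weakly compact or has a closed affine hull. The last section treats concave-convex fractional programs.

## 1. $T_2$-DUALITY IN LINEAR SPACES

Throughout, $D$ is a nonempty convex subset of a real linear space $X$, and inequalities between vectors are componentwise. Fix $F=[f_1,\dots,f_q]:D\to R^q$ and $r\in[-\infty,\infty)^q$, and put
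$$R_r=\{y\in R^q\mid y>r\},\qquad A_k(y)=\{x\in D\mid f_k(x)>y_k\}.$$
Following [1], $F$ is *$r$-quasiconcave* if $\{x\in D\mid f_k(x)\ge\alpha\}$ is convex for every $k$ and every real $\alpha\ge r_k$. The sets $A_k(y)$, $y\in R_r$, are then convex. The choice $r_k=-\infty$ for all $k$ gives ordinary quasiconcavity.

A set $A\subset D$ is *radially open in $D$* if, for any $a\in A$ and $x\in D$, we have $(1-t)a+tx\in A$ for all small $t\ge0$. We call $F$ *radially lower semicontinuous above $r$* if all the sets $A_k(y)$, $y\in R_r$, are radially open in $D$. This is so whenever each $f_k$ is lower semicontinuous on the segments of $D$.

Denote by $D^*$ the set of all systems $H=(h_1,\dots,h_q)$ of affine functions $h_k(x)=\langle l^k,x\rangle-\lambda_k$ on $X$ such that
$$\sum_{k=1}^q l^k=0,\qquad \sum_{k=1}^q\lambda_k\le0,\qquad h_j(z)>0\ \text{ for some } j \text{ and some } z\in D. \tag{1.1}$$
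The first two conditions say that $\sum_k h_k$ is a nonnegative constant. Hence, if all $h_k$ are nonpositive at a point, they all vanish there.

**Theorem 1.1.** (Separation Theorem.)
Let $A_1,\dots,A_q$ be convex sets, radially open in $D$. Then $\bigcap_k A_k=\emptyset$ if and only if there is $H\in D^*$ with $h_k\le0$ on $A_k$ for all $k$. The "if" part holds without convexity of the $A_k$.

Proof. Suppose that such an $H$ exists and that $x\in\bigcap_kA_k$. Then $h_k(x)=0$ for all $k$. With $j,z$ as in (1.1), the point $(1-t)x+tz$ lies in $A_j$ for small $t>0$, and $h_j$ is positive there. This is a contradiction.

Conversely, let $\bigcap_kA_k=\emptyset$. If some $A_j$ is empty, take $h_j=1$ and $h_k=0$ for $k\ne j$; we call this the *constant system*. Otherwise choose $a_k\in A_k$. After a translation we may assume $0\in D$. Let $K=\{tx\mid t\ge0,\ x\in D\}$ and $V=K-K$, so that $V$ is the linear hull of $D$.

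There is $\varepsilon\in(0,\frac12)$ such that $(1-s)a_k\in A_k$ for $0\le s\le2\varepsilon$ and all $k$. Put $b_k=(1-\varepsilon)a_k$. For $x\in D$ and small $t\ge0$, the points $(1-t)a_k+tx$ and $(1-2\varepsilon+t)a_k$ lie in $A_k$, and their midpoint is $b_k+\frac t2x$. Therefore
$$\text{for every } u\in K,\qquad b_k+tu\in A_k\ \text{ for all small } t\ge0. \tag{1.2}$$

As in [1], we compare the product of the sets with the diagonal. The convex set
$$C=\{(x_1-v,\dots,x_q-v)\mid x_k\in A_k,\ v\in V\}\subset V^q$$
does not contain $0$. We claim that $b=(b_1,\dots,b_q)$ is an algebraic interior point of $C$ in $V^q$. Given $(v_1,\dots,v_q)\in V^q$, write $v_k=u_k-w_k$ with $u_k,w_k\in K$, and put $w=\sum_kw_k$. Then $v_k+w\in K$ for all $k$, and
$$b_k+tv_k=\bigl(b_k+t(v_k+w)\bigr)-tw.$$
By (1.2), $b+t(v_1,\dots,v_q)\in C$ for small $t\ge0$, which proves the claim.

A convex set with an algebraic interior point can be separated from any point outside it ([14], §4). So there are linear functionals $l^1,\dots,l^q$ on $V$, not all zero, with
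$$\sum_k\langle l^k,x_k-v\rangle\le0\qquad\forall x_k\in A_k,\ \forall v\in V.$$
It follows that $\sum_kl^k=0$, that the numbers $\lambda_k=\sup_{A_k}l^k$ are finite, and that $\sum_k\lambda_k\le0$. If all $h_k=l^k-\lambda_k$ were nonpositive on $D$, they would all vanish on $D$, and all $l^k$ would be zero. Composing the $l^k$ with a linear projection of $X$ onto $V$, we obtain the required $H\in D^*$. □

The primal program is
$$\text{find}\quad \operatorname{Sup}^wP=S,\qquad P=F(D)-R^q_+, \tag{1.3}$$
where $\operatorname{Sup}^wP$ consists of the points $y\in\overline P$ such that no $z\in P$ satisfies $z>y$. The set $\operatorname{Inf}^wU$ is defined symmetrically, and $\operatorname{Min}^wU=U\cap\operatorname{Inf}^wU$. For $H\in D^*$ define $\Phi(H)\in[-\infty,\infty]^q$ by
$$\Phi_k(H)=\sup\{f_k(x)\mid x\in D,\ h_k(x)>0\}.$$
The *$T_2$-dual* of (1.3) is
$$\text{find}\quad \operatorname{Inf}^wQ=I,\qquad Q=\{y\in R^q\mid y\ge\Phi(H)\text{ for some }H\in D^*\}. \tag{1.4}$$
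Put $M=\operatorname{Min}^wQ$ and $N=\{y\in R^q\mid\bigcap_kA_k(y)=\emptyset\}$. Directly from the definition,
$$y\ge\Phi(H)\iff h_k\le0\text{ on }A_k(y)\text{ for all }k. \tag{1.5}$$

**Remark 1.** In [1] it is also required that some $l^j\ne0$. With that requirement Theorem 6.3 of [1] is false for $D=R$, $q=2$, $F=0$, $r=(-1,-1)$: the dual set is $R^2_+$, while $(0,-\frac12)\in S\cap R_r$.

For $q\ge2$ and a convex $D\subsetneq R^n$ the requirement does not affect $Q$. Indeed, if all $l^k$ vanish, then $\Phi_j(H)=\sup_Df_j$ for some $j$. Take a nonconstant affine function $h$ which is positive on $D$. The system with $h_j=h$, one other component $-h$, and the rest zero has a value not exceeding $\Phi(H)$.

**Lemma 1.1.** Let $U\subset R^q$ satisfy $U+R^q_+=U$ and $U\cap R_r\subset N\cap R_r\subset\overline U$. Then $S\cap R_r=\operatorname{Inf}^wU\cap R_r$. If $U\cap R_r=N\cap R_r$, both sets are equal to $\operatorname{Min}^wU\cap R_r$.

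Proof. Both $U$ and $\overline U$ have the interior $U+\operatorname{int}R^q_+$, which is dense in $\overline U$. Hence $\operatorname{Inf}^wU=\operatorname{bd}U=\operatorname{bd}\overline U$. In the same way $S=\operatorname{bd}P=\operatorname{bd}(\operatorname{int}P)$. Since $N=R^q\setminus\operatorname{int}P$, the set $N$ is closed and $S=\operatorname{bd}N\subset N$. By hypothesis $\overline U$ and $N$ coincide in the open set $R_r$, and therefore so do their boundaries. The last assertion follows from $S\subset N$. □

**Theorem 1.2.** (Weak $T_2$-Duality Principle.)
If $F$ is radially lower semicontinuous above $r$, then $Q\cap R_r\subset N$.

Proof. Use (1.5) and the "if" part of Theorem 1.1. □

**Theorem 1.3.** (Partially Strong $T_2$-Duality Principle.)
Let $D$ be any nonempty convex set in a real linear space. Let $F$ be $r$-quasiconcave and radially lower semicontinuous above $r$. Then $Q\cap R_r=N\cap R_r$ and
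$$S\cap R_r=M\cap R_r=I\cap R_r.$$

Proof. For $y\in R_r$, Theorem 1.1 and (1.5) show that $y\in N$ if and only if $y\in Q$. Now apply Lemma 1.1. □

**Corollary.** (Partially Direct $T_2$-Duality Theorem.)
Under these assumptions, let $x\in D$ be weakly efficient, i.e. $F(x)\in N$, and let $F(x)>r$. Then $F(x)\in M$; in particular $F(x)\ge\Phi(H)$ for some $H\in D^*$.

**Remark 2.** Theorem 1.3 goes beyond [1] even in $R^2$. Every real concave function is radially lower semicontinuous, but on a closed disc it need not be lower semicontinuous.

The radial condition cannot be omitted even for one objective. Take $D=[0,1]$, let $f_1$ be the characteristic function of $\{0\}$, let $f_2=1$, and let $H=(x,-x)$. Then $\Phi(H)=(0,-\infty)<F(0)$, so weak duality fails.

## 2. INTRODUCTION TO DUALITY WITH CONTINUOUS MULTIPLIERS

Separation of several convex sets in infinite dimensions usually rests on interior points. Dubovitskii and Milyutin [3] take all the sets but one to be open, and the algebraic theory of Vlach [4] works with intrinsic cores (see the survey [5]). A set separation theorem also underlies the later Fenchel–Lagrange theory of Tran Quoc Chien [2]. For convex programs there are conditions using the quasi-relative interior [7], [8], and there is the condition of Attouch and Brezis [6]. For two functions with a common domain $D$, the latter says that $\operatorname{aff}D$ is closed. The quasiconcave case cannot be reduced to [3] by extending the objectives, because even Lipschitz quasiconcave functions may lack continuous quasiconcave extensions (see [12]).

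The results closest to Theorem 1.1 concern two sets. Keimel [9] separates an open convex subset of a topological cone from a disjoint convex set by a functional with values in $[0,\infty]$; see also Goubault-Larrecq [10]. Steinwart [11] separates the level sets of one continuous quasi-monotone functional on a convex set in a normed space, under a bounded decomposition assumption related to Lemma 3.1 below. Theorem 1.1 gives real multipliers for any finite number of sets and assumes nothing about $D$. It remains to decide when these multipliers can be chosen continuous.

In Sections 2–4, $X$ is a Banach space with closed unit ball $B$ and dual $X^*$. Continuity of $F$ refers to the relative norm topology of $D$. Let $Q_c$, $I_c$, $M_c$ be defined like $Q$, $I$, $M$, using only systems with $l^1,\dots,l^q\in X^*$. We say that the program has *no gap* if
$$S\cap R_r=I_c\cap R_r,$$
and that it satisfies *strong duality* if both these sets are also equal to $M_c\cap R_r$.

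The set $D$ is *ideally convex* if $\sum_nt_nx_n\in D$ whenever $(x_n)$ is a bounded sequence in $D$, $t_n\ge0$ and $\sum_nt_n=1$. Closed convex sets, open convex sets and finite-dimensional convex sets are ideally convex ([14], §17).

**Theorem 2.1.** (Characterization Theorem.)
Let $D$ be a nonempty ideally convex subset of a Banach space. Consider the $r$-quasiconcave programs on $D$, with arbitrary $q$ and $r$.

(i) The following are equivalent:

- (a) $\operatorname{aff}D$ is closed;
- (b) every lower semicontinuous program satisfies strong duality;
- (c) every uniformly continuous program satisfies strong duality;
- (d) every lower semicontinuous program has no gap.

(ii) Every continuous program has no gap if and only if $\operatorname{aff}D$ is closed or $D$ is weakly compact. If neither holds, there is a continuous quasiconcave program with $q=2$, $S\neq\emptyset$ and $Q_c=\emptyset$.

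(iii) Every uniformly continuous program has no gap.

Part (iii) and the sufficiency of weak compactness are standard uses of strict separation. To our knowledge, the equivalences in (i) and (ii) are new. Sufficiency is proved in Section 3 and necessity in Section 4.

**Remark 3.** All three cases occur for familiar closed sets.

- On the positive cone of $\ell^2(\Gamma)$, with $\Gamma$ uncountable, assertion (b) holds, although even the quasi-relative interior is empty (see [7], Example 4).
- The set $\{x\in L^2[0,1]\mid0\le x\le1\}$ is weakly compact and spans $L^\infty[0,1]$. Continuous programs have no gap, but (c) and (d) fail.
- The nondecreasing functions in $C[0,1]$ with values in $[0,1]$ span a proper dense subspace, and $(t^n)$ has no weak cluster point. Some continuous program on this set has $Q_c=\emptyset$.

## 3. SUFFICIENT CONDITIONS FOR CONTINUOUS MULTIPLIERS

All the notions involved are invariant under translations, so we assume $0\in D$. Put
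$$V=\operatorname{aff}D,\qquad Y=\overline V,\qquad D_1=D\cap B,\qquad W=D_1-D_1.$$
Since $D\cap\rho B\subset\rho D_1$ for $\rho\ge1$, we have $V=\bigcup_nnW$. The next lemma is the classical open mapping argument (cf. [14], §17).

**Lemma 3.1.** If $D$ is ideally convex, the following are equivalent:

- ($\alpha$) $V=Y$;
- ($\beta$) $\overline W$ is a neighbourhood of $0$ in $Y$;
- ($\gamma$) $W$ is a neighbourhood of $0$ in $Y$.

Proof. As $W$ is convex and symmetric, Baire's theorem gives ($\alpha$)$\Rightarrow$($\beta$). Suppose that $Y\cap\delta B\subset\overline W$ and $v\in Y\cap\delta B$. Choose $w_1\in W$ with $2(v-w_1)\in\delta B$, and repeat with this vector in place of $v$. We obtain $v/2=\sum_{n\ge1}2^{-n}w_n$, where $w_n=u_n-u_n'$ and $u_n,u'_n\in D_1$. Both $\sum2^{-n}u_n$ and $\sum2^{-n}u_n'$ lie in $D_1$, so $v/2\in W$. This proves ($\gamma$), which clearly implies ($\alpha$). □

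**Theorem 3.1.** Let $D$ be ideally convex with closed affine hull, and let $F$ be $r$-quasiconcave and lower semicontinuous. Then strong duality holds.

Proof. By Theorem 1.2 and Lemma 1.1 it suffices to show that every $y\in N\cap R_r$ lies in $Q_c$. If some $A_k(y)$ is empty, the constant system serves.

Otherwise choose $a_k\in A_k(y)$, and take $H\in D^*$ with $y\ge\Phi(H)$ from Theorem 1.3. Since $A_k(y)$ is open in $D$ and $D_1$ is bounded, there is $t\in(0,1)$ with
$$(1-t)a_k+tD_1\subset A_k(y)\qquad\text{for all }k.$$
By (1.5), each $h_k$ is bounded above on $D_1$. Their sum is constant, so each is also bounded below on $D_1$. Thus $l^k$ is bounded on $W$, and its restriction to $V$ is continuous by Lemma 3.1.

Extend the restrictions of $l^1,\dots,l^{q-1}$ to elements of $X^*$, and replace $l^q$ by minus their sum. This does not change $H$ on $D$. Hence $y\in Q_c$. □

**Theorem 3.2.** Let $F$ be $r$-quasiconcave on the convex set $D$. Suppose that $F$ is uniformly continuous, or that $F$ is continuous and $D$ is weakly compact. Then there is no gap.

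Proof. By Theorem 1.2 and Lemma 1.1 it suffices to show that $y+(\varepsilon,\dots,\varepsilon)\in Q_c$ for $y\in N\cap R_r$ and $\varepsilon>0$. The sets
$$C_k=\{x\in D\mid f_k(x)\ge y_k+\varepsilon\}$$
are convex and have no common point. If one of them is empty, use the constant system. Otherwise let $\Delta$ be the diagonal of $X^q$ and put $C=C_1\times\dots\times C_q-\Delta$.

We claim that $0\notin\overline C$. In the first case, points $x_k\in C_k$ sufficiently close to one another would give $F(x_1)>y$, contrary to $y\in N$. In the second case the $C_k$ are weakly compact and $\Delta$ is weakly closed, so $C$ is closed; and $0\notin C$.

Strict separation now gives $l^k\in X^*$ with $\sum_kl^k=0$ and $\sum_k\lambda_k<0$, where $\lambda_k=\sup_{C_k}l^k$. The functions $h_k=l^k-\lambda_k$ have a positive sum, so (1.1) holds. By (1.5), $\Phi(H)\le y+(\varepsilon,\dots,\varepsilon)$. □

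## 4. NECESSITY OF THE CONDITIONS

In this section $D$ is ideally convex, $0\in D$, and $V$ is not closed. In particular $V$ is infinite-dimensional. We shall construct quasiconcave programs, with $q=2$ and $r=(-\infty,-\infty)$, whose level sets can be separated by essentially one functional only, and this functional is discontinuous.

The first lemma is of a known type; compare the extension criterion for faces of compact convex sets recalled in [13].

**Lemma 4.1.** There is a discontinuous linear functional $\varphi$ on $V$ which is bounded and uniformly continuous on every bounded subset of $D$.

Proof. The formula $|l|=\sup_{x\in D_1}|\langle l,x\rangle|$ defines a norm on $Y^*$, and $|l|\le\|l\|$. Suppose this norm is complete. The open mapping theorem then gives $\delta>0$ with
$$\delta\|l\|\le|l|\le\sup_Wl\qquad\forall l\in Y^*.$$
By separation $Y\cap\delta B\subset\overline W$, and Lemma 3.1 shows that $V$ is closed, a contradiction.

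So there is a $|\cdot|$-Cauchy sequence with no limit in $Y^*$. It converges pointwise on $V$, and uniformly on bounded subsets of $D$, to a linear functional $\varphi$. This gives the boundedness and uniform continuity. If $\varphi$ were continuous on $V$, its extension to $Y$ would be a limit of the sequence. □

Fix such a $\varphi$. Call a function $g$ on $V$ *admissible* if $g=\varphi+\psi$, where $\psi$ is a continuous affine function on $X$, and there are $a,b\in D$ with
$$g(a)=1,\qquad g(b)=-1.$$
The values of $\psi$ at finitely many affinely independent points can be prescribed, so admissible functions exist. An admissible $g$ is uniformly continuous on bounded subsets of $D$, while its linear part $\gamma$ is discontinuous on $V$. For each $g$ we fix such points $a,b$ and a number $\rho>\max(\|a\|,\|b\|)$.

**Lemma 4.2.** Let $g$ be admissible, $F=[f_1,f_2]$ and $y\in R^2$. Suppose that $u-w$ is a positive multiple of an element of $A_1(y)-A_2(y)$ whenever
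$$u,w\in D,\qquad\|u\|,\|w\|<\rho,\qquad g(u)>0>g(w). \tag{4.1}$$
Then $y\notin Q_c$.

Proof. Suppose that $y\ge\Phi(H)$, where $H\in D^*$ and $l=l^2=-l^1\in X^*$. For $x_k\in A_k(y)$, (1.5) gives
$$\langle l,x_1-x_2\rangle\ge-\lambda_1-\lambda_2\ge0.$$
Hence $\langle l,u-w\rangle\ge0$ for every pair satisfying (4.1).

Let $v\in V$ with $\gamma(v)>0$. Write $v=s(x-x')$ with $s>0$ and $x,x'\in D$, and put $\mu=\frac12(g(x)+g(x'))$. For small $\theta>0$ there is a point $c$ of the segment $[a,b]$ with $(1-\theta)g(c)=-\theta\mu$. The points
$$u=(1-\theta)c+\theta x,\qquad w=(1-\theta)c+\theta x'$$
satisfy $g(u)=-g(w)=\theta\gamma(v)/(2s)>0$. For small $\theta$ they therefore satisfy (4.1). Since $u-w=\theta v/s$, we get $\langle l,v\rangle\ge0$.

Applying this to all vectors of $v+\ker\gamma$, we see that $l$ vanishes on $\ker\gamma$. So $l$ is a multiple of $\gamma$ on $V$. As $l$ is continuous and $\gamma$ is not, $l=0$ on $V$. Thus $h_1$ and $h_2$ are constant on $D$. The sets $A_k(y)$ are nonempty, by the hypothesis applied to $u=a$, $w=b$. Hence both constants are nonpositive, which contradicts (1.1). □

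**Theorem 4.1.** There is a uniformly continuous quasiconcave program on $D$ with $0\in S\setminus Q_c$. There is also a lower semicontinuous quasiconcave program on $D$ with $0\in S\setminus\overline{Q_c}$.

Proof. Take an admissible $g$ and put
$$f_1(x)=\max\{0,\min(g(x),\rho-\|x\|)\},\qquad f_2(x)=\max\{0,\min(-g(x),\rho-\|x\|)\}.$$
These are positive parts of concave functions, hence quasiconcave. They are uniformly continuous on $D\cap(\rho+1)B$ and vanish for $\|x\|\ge\rho$, so they are uniformly continuous on $D$. Both are nonnegative and they are never positive together, so $0\in S$. A pair satisfying (4.1) has $u\in A_1(0)$ and $w\in A_2(0)$. By Lemma 4.2, $0\notin Q_c$.

Next let $f_1,f_2$ be the characteristic functions of $\{x\in D\mid g(x)>0\}$ and $\{x\in D\mid g(x)<0\}$. These sets are convex and open in $D$, so $F$ is quasiconcave and lower semicontinuous. Again $0\in S$. Lemma 4.2 now applies to every $y<(1,1)$, and therefore $0\notin\overline{Q_c}$. □

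To obtain a gap with continuous objectives, we shall divide $g$ by a positive convex function which becomes very small near the slice
$$Z_g=\{x\in D\mid g(x)=0\}.$$
This requires a slice which is not weakly compact.

**Lemma 4.3.** If $D$ is not weakly compact, then $Z_g$ is not weakly compact for some admissible $g$.

Proof. Suppose that $Z_g$ is weakly compact for every admissible $g$. For such a $g$ and $x\in D$, let $e(x)=b$ if $g(x)\ge0$ and $e(x)=a$ otherwise. Then
$$\pi(x)=\frac{x+|g(x)|\,e(x)}{1+|g(x)|}\in Z_g. \tag{4.2}$$
We proceed in three steps.

(i) *$D$ is closed.* Let $x_n\in D$ converge to $z\notin D$. Passing to a subsequence, we may assume $\varphi(x_n)\to\alpha\in R$. Choose $a,b\in D$ such that $a,b,z$ are affinely independent, and choose $\psi$ with
$$\psi(a)=1-\varphi(a),\qquad\psi(b)=-1-\varphi(b),\qquad\psi(z)=-\alpha.$$
Then $g=\varphi+\psi$ is admissible and $g(x_n)\to0$. Hence $\pi(x_n)\to z$, so $z\in Z_g\subset D$, a contradiction. Being closed and convex, $D$ is weakly closed.

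(ii) *Every admissible $g$ is bounded on $D$.* Otherwise there are $x_n\in D$ with $s_n=|g(x_n)|\to\infty$ and with $e(x_n)=e$ independent of $n$. Let $z\in Z_g$ be a weak cluster point of the bounded sequence $\pi(x_n)$. By (4.2),
$$x_n/s_n=(1+1/s_n)\pi(x_n)-e,$$
so $x_n/s_n$ has the weak cluster point $v=z-e\in V$. We have $v\ne0$ because $g(z)\ne g(e)$.

For $x\in D$ and $t\ge0$, the points $(1-t/s_n)x+(t/s_n)x_n$ lie in $D$ for large $n$. Hence $x+tv\in D$ by (i). Choose $c\in D$ linearly independent of $v$, and $l\in X^*$ with
$$\langle l,v\rangle=-\varphi(v),\qquad\langle l,c\rangle=2-\varphi(c).$$
The function $g'=\varphi+l-1$ is admissible, since $g'(c)=1$ and $g'(0)=-1$. But $Z_{g'}$ contains the half-line $\{c/2+tv\mid t\ge0\}$, a contradiction.

(iii) *$D$ is weakly compact.* Fix an admissible $g$ and put $\sigma=\sup_D|g|$. By (4.2), $D$ is contained in the weakly compact set
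$$\{(1+s)z-se\mid0\le s\le\sigma,\ z\in Z_g,\ e\in\{a,b\}\}.$$
As $D$ is weakly closed, it is weakly compact, contrary to the hypothesis. □

**Lemma 4.4.** Let $g$ be admissible and $Z_g$ not weakly compact. Then there are points $z_m\in Z_g$, numbers $\beta_m\ge\max(1,\|z_m\|)$ and a convex Lipschitz function $p$ on $X$ such that $p>0$ on $D$ and
$$p(x)\le2^{-m}/\beta_m\qquad\text{whenever }\|x-z_m\|\le1/m,\quad m=1,2,\dots \tag{4.3}$$

Proof. We first find nonempty convex sets $Z_g\supset E_1\supset E_2\supset\dots$ with
$$D\cap\bigcap_n\overline{E_n}=\emptyset. \tag{4.4}$$
If $Z_g$ is closed in $X$, we use Šmulian's theorem ([15], V.6.2): a closed convex set which is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection. Otherwise take $z\in\overline{Z_g}\setminus Z_g$ and $E_n=Z_g\cap(z+\frac1nB)$. Here $z\notin D$, because $g$ is continuous on $D$.

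Choose $z_n\in E_n$ and put
$$\beta_n=1+2\max_{i\le n}\|z_i\|,\qquad p(x)=\sum_{n=1}^\infty\frac{2^{-n}}{\beta_n^2}\max\Bigl\{0,\ \operatorname{dist}(x,E_n)-\frac1n\Bigr\}.$$
The series converges, since $\operatorname{dist}(x,E_n)\le\|x\|+\beta_n$. Its sum is convex and $1$-Lipschitz. For $x\in D$ the numbers $\operatorname{dist}(x,E_n)$ are nondecreasing, and by (4.4) they are eventually positive. Hence $p(x)>0$.

Let $\|x-z_m\|\le1/m$. The terms with $n\le m$ vanish, because $z_m\in E_n$. For $n>m$ we have
$$\operatorname{dist}(x,E_n)\le1+\|z_m\|+\|z_n\|\le\beta_n.$$
Thus $p(x)\le\sum_{n>m}2^{-n}/\beta_n\le2^{-m}/\beta_m$. □

**Theorem 4.2.** If, in addition, $D$ is not weakly compact, there is a continuous quasiconcave program on $D$ with $0\in S$ and $Q_c=\emptyset$.

Proof. Take $g$ from Lemma 4.3 and $p$ from Lemma 4.4, and put
$$f_1=\frac{\max(g,0)}{p},\qquad f_2=\frac{\max(-g,0)}{p}.$$
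These functions are continuous on $D$. The set $\{f_1\ge\alpha\}$ is $D$ for $\alpha\le0$, and it is the convex set $\{x\in D\mid g(x)\ge\alpha p(x)\}$ for $\alpha>0$. So $f_1$ is quasiconcave, and likewise $f_2$. As before, $0\in S$.

Let $y\in R^2$ be arbitrary and let $u,w$ satisfy (4.1). Put $\kappa=1+\|u\|+\|w\|$, $\tau_m=1/(m\kappa\beta_m)$ and
$$u_m=(1-\tau_m)z_m+\tau_mu,\qquad w_m=(1-\tau_m)z_m+\tau_mw.$$
These points lie in $D$. They are within $1/m$ of $z_m$, because $\|u-z_m\|$ and $\|w-z_m\|$ do not exceed $\kappa-1+\beta_m\le\kappa\beta_m$. Since $g(z_m)=0$, (4.3) gives
$$f_1(u_m)\ge\frac{2^m g(u)}{m\kappa}\to\infty,\qquad f_2(w_m)\ge\frac{2^m|g(w)|}{m\kappa}\to\infty.$$
For large $m$ we therefore have $u_m\in A_1(y)$ and $w_m\in A_2(y)$, while $u_m-w_m=\tau_m(u-w)$. By Lemma 4.2, $y\notin Q_c$. □

Proof of Theorem 2.1. Theorem 3.1 gives (a)$\Rightarrow$(b), and (b) implies (c) and (d). If (a) fails, Theorem 4.1 shows that (c) and (d) fail. This proves (i). Part (ii) follows from Theorems 3.1, 3.2 and 4.2, and part (iii) from Theorem 3.2. □

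## 5. $T_2$-DUALITY IN VECTOR CONCAVE-CONVEX FRACTIONAL PROGRAMMING

Let $D$ again be any nonempty convex set in a real linear space. Let $n_k:D\to R$ be concave and $d_k:D\to(0,\infty)$ convex, and consider (1.3) with
$$F=[n_1/d_1,\dots,n_q/d_q].$$
Put $r_k=-\infty$ if $d_k$ is affine, and $r_k=0$ otherwise.

**Theorem 5.1.** For this program $S\cap R_r=M\cap R_r=I\cap R_r$, without any continuity or interior point assumption. Suppose moreover that $D$ is an ideally convex set with closed affine hull in a Banach space and that the ratios are lower semicontinuous. Then the same equalities hold for $M_c$ and $I_c$.

Proof. For real $\alpha\ge r_k$ the function $\omega=n_k-\alpha d_k$ is concave. Hence $\{f_k\ge\alpha\}=\{\omega\ge0\}$ is convex. The inequality
$$\omega((1-t)a+tx)\ge(1-t)\omega(a)+t\omega(x)$$
shows that $\{f_k>\alpha\}=\{\omega>0\}$ is radially open in $D$. Apply Theorems 1.3 and 3.1. □

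With the dual corrected as in Remark 1, Theorem 9.1 of [1] is the case of quadratic numerators and denominators on $R^n$.
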